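# How Far Can Cyclic Analysis Separate Multicore Caching Strategies?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cores that share a cache depend on a single eviction policy, and competitive analysis cannot tell the practical policies apart. Kamali and Xu proposed cyclic analysis to compare such policies directly. Their main theorem states that LRU is strictly better than the other lazy algorithms on inputs with locality of reference. We study how large such an advantage can be.

We consider the total time of deterministic online algorithms with $p\ge2$ cores, at least $p$ cache cells, and fetch delay $\tau\ge2$. Let $\gamma_\tau$ solve $e^{-\gamma}+e^{-\tau\gamma}=1$. For every locality function in the Max-Model, every lazy algorithm is within a factor
$$\min\{2,\ 1+\gamma_\tau/\ln p+O(p^{-1/3})\}$$
of every online algorithm under cyclic analysis. For fixed $\tau$ and $p\to\infty$, we construct instances on which LRU beats Most-Recently-Used by the matching factor $1+(\gamma_\tau-o(1))/\ln p$. If locality functions must attain every integer in their range, the construction still gives $1+\Omega(1/\log p)$, with constant $0.477$ in place of $\gamma_2\approx0.481$ when $\tau=2$.

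Cyclic analysis can therefore hide large differences. For $\tau\ge p^2$, we give instances with locality on which LRU loses a factor $p/10$ to another lazy algorithm under every bijection that preserves the number of requests.

## 1 Introduction

In the free-interleaving model of multicore caching [13], a core that misses waits $\tau$ timesteps for its page while the other cores proceed. Evictions thus affect the order in which later requests arrive. An offline algorithm can exploit this so well that no lazy online algorithm is competitive [11].

**Direct comparison of algorithms.** Bijective analysis [3] avoids the offline benchmark. It matches each input of one algorithm with an input of the same length that costs a second algorithm at least as much. On one core, it shows that Least-Recently-Used (LRU) is optimal under locality of reference [5].

Kamali and Xu [12] introduced ***cyclic analysis***, in which matched inputs may differ in length. They show that lazy multicore algorithms are equivalent on unrestricted inputs. Their Theorem 5.2 states that LRU is strictly better than the others in the multicore version of the Max-Model of locality [1].

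**Strengthening the separation.** This statement is qualitative, and it suggests two improvements. One would show that LRU wins by a large factor when locality is strong. The other would show that LRU is at least approximately optimal when matched inputs have equal length. We rule out both. We know of no earlier bound on the cyclic advantage under locality, apart from the trivial factor $\tau$. Our proofs do not use the theorems of [12].

### 1.1 Contributions

The ***cyclic ratio*** $\rho_f(\mathcal A,\mathcal B)$ is the factor by which $\mathcal A$ is worse than $\mathcal B$ under the best bijection on inputs with locality function $f$.

**A limit on all separations.** For lazy $\mathcal A$ and online $\mathcal B$, the ratio is at most $2$ (Theorem 4.1) and at most $1+\gamma_\tau/\ln p+O(p^{-1/3})$ (Theorem 4.2). The hidden constant is absolute. No choice of locality function, cache size or fetch delay produces a large separation.

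**A matching example.** For fixed $\tau$ and growing $p$, LRU and Most-Recently-Used (MRU) attain the second bound, including the constant $\gamma_\tau$ (Theorem 5.1). The example uses a linear locality function and suitable cache and universe sizes. Under the surjectivity convention described in Section 2, it attains the same order with a possibly smaller constant.

**A lower bound for LRU.** When $\tau\ge p^2$, the bijective ratio of LRU against a lazy working-set algorithm can be at least $p/10$ (Theorem 6.1). On the same inputs, each algorithm is within a factor $1+O(1/\log p)$ of the other under cyclic analysis.

**Map.** Section 2 gives the model, and Section 3 reduces cyclic analysis to counting. Section 4 proves the upper bounds and Section 5 gives the matching example. Section 6 treats length-preserving bijections. Sections 7 and 8 discuss earlier work and open questions. Two entropy lemmas are proved in Appendix A.

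## 2 Problem definition

We use the model of [12]. There are $p\ge2$ cores, an initially empty cache of $k\ge p$ cells, an integer fetch delay $\tau\ge2$, and a finite universe $U$ of at least $k$ pages.

**Inputs and cost.** An input gives each core a finite sequence of at least $n_0$ requests, where $n_0\ge1$ is any fixed integer. Cores may share pages. They start together, and each issues its next request as soon as its previous one is served.

A request to a cached page takes one timestep. A request to a page that is being fetched waits for that fetch. We call a request ***cheap*** if its page is cached or being fetched at the start of the timestep. Every other request takes $\tau$ timesteps. A fetch occupies a cell throughout, so at most $k$ pages are cheap at any time.

The cost $\mathcal A(\mathcal R)$ is the ***total time***, the sum of the cores' completion times.

**Algorithms.** All algorithms are deterministic and online, and they fetch pages only on request. A ***lazy*** algorithm evicts only to make room in a full cache, one page per fetch, and never evicts a page hit in the same timestep.

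The ***service order*** lists requests by timestep and then by core. Once the $p$ sequence lengths are fixed, a prefix of this order determines which core comes next and which pages are cheap for it.

**Locality.** A ***window*** of size $w$ consists of one run of at most $w$ consecutive requests from each core. The runs may start at different indices. Allowing shorter runs matters only when a sequence has fewer than $w$ requests. An input is ***consistent*** with $f$ if, for every $w$, each window of size $w$ contains at most $f(w)$ distinct pages. Let $\mathcal I^f$ be the set of consistent inputs.

Our upper bounds hold for every nondecreasing $f$ with $f(1)=p$. Our examples use increasing concave functions. The papers [1, 12] also ask that $f$ be ***surjective***, meaning that it attains every integer between $f(1)$ and its supremum. We indicate when our examples meet this condition.

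**Notation.** Put
$$g(w)=\min\{\lfloor f(w)\rfloor,|U|\},\qquad M=\max_w g(w),\qquad K=\min\{k,M\},$$
and let $W$ be the least $w$ with $g(w)=M$. A consistent input uses at most $M$ pages, and $p\le K\le M$.

Entropies $H$ use natural logarithms and are differential entropies for continuous variables. Let $\eta(\lambda)=-\lambda\ln\lambda-(1-\lambda)\ln(1-\lambda)$. Gibbs' inequality, applied to the distribution $(e^{-\gamma_\tau},e^{-\tau\gamma_\tau})$, gives
$$\frac{\eta(\lambda)}{1+(\tau-1)\lambda}\le\gamma_\tau,\quad\text{with equality at }\lambda=e^{-\tau\gamma_\tau}.\tag{1}$$

## 3 Cyclic analysis as a counting problem

The following definition adapts the bijective ratio of [4].

**Definition 3.1 (Cyclic ratio).** The ratio $\rho_f(\mathcal A,\mathcal B)$ is the infimum of all $\rho$ for which there are a constant $\beta$ and a bijection $\pi$ of $\mathcal I^f$ such that $\mathcal A(\mathcal R)\le\rho\,\mathcal B(\pi(\mathcal R))+\beta$ for every $\mathcal R\in\mathcal I^f$.

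Let $C_{\mathcal A}(c)$ be the number of consistent inputs that cost $\mathcal A$ at most $c$. Write $\underline h(\mathcal A)$ and $\overline h(\mathcal A)$ for the lower and upper limits of $c^{-1}\ln C_{\mathcal A}(c)$. Both are positive and finite, since each request costs between $1$ and $\tau$ and all inputs on two fixed pages are consistent.

**Lemma 3.1.** $\ \underline h(\mathcal B)/\overline h(\mathcal A)\le\rho_f(\mathcal A,\mathcal B)\le\overline h(\mathcal B)/\underline h(\mathcal A)$.

*Proof.* A bijection as in Definition 3.1 gives $C_{\mathcal B}(c)\le C_{\mathcal A}(\rho c+\beta)$, which implies the first inequality.

If $\rho>\overline h(\mathcal B)/\underline h(\mathcal A)$, then $C_{\mathcal A}(\rho c)\ge C_{\mathcal B}(c)$ for all large $c$. Match the $j$th cheapest input of $\mathcal A$ with the $j$th cheapest input of $\mathcal B$. The constant $\beta$ absorbs the finitely many pairs whose ratio exceeds $\rho$. ∎

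**Depth words.** We encode requests by stack distances [14]. Take $M$ pages, set one aside as the ***anchor***, and arrange the rest in a stack. The letter $0$ requests the anchor. A letter $d\in\{1,\dots,M-1\}$ requests the page at depth $d$ and moves it to the top. This is a bijection between words and request sequences on these pages.

The ***span*** of a word is the number of distinct stack items it touches. It is computed by a counter $D$ that starts at $0$ and increases by one at each letter $d>D$. The span is therefore independent of the initial stack. The update is monotone in both $D$ and $d$, so lowering letters cannot increase the span.

A word is ***local*** if any $w$ consecutive letters have span at most $g(w)-1$, for every $w$. Lowering letters preserves locality. The ***price*** of a letter is $1$ if $d<K$ and $\tau$ otherwise. The price of a word is the sum over its letters.

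Let $\Lambda(c)$ count the local words of price exactly $c$. Joining two local words by $0^W$ gives a local word, so $\Lambda(c+c'+W)\ge\Lambda(c)\Lambda(c')$. By Fekete's lemma, the limit
$$h^*=\lim_{c\to\infty}c^{-1}\ln\Lambda(c)$$
exists. This single-sequence quantity bounds every multicore algorithm.

**Lemma 3.2.** Every online algorithm $\mathcal B$ has $\overline h(\mathcal B)\le h^*$.

*Proof.* Given a consistent input, choose $M$ pages that include all of its pages. For each core, use as anchor a page requested by another core. All $p$ depth words are then local. There are finitely many choices of pages, anchors and initial stacks. Fix one, and fix the $p$ lengths. We sum over all tuples of local words, extending $\mathcal B$ arbitrarily to inconsistent inputs.

Let $0<x<e^{-h^*}$, and let $u$ be a prefix of the service order, written as letters. Let $Z(u)$ be the sum, over all completions of $u$ to $p$ local words, of $x$ raised to the price of the added letters. Define $Z_{\mathcal B}(u)$ in the same way, using the time that $\mathcal B$ spends on the added requests.

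We show $Z_{\mathcal B}(u)\le Z(u)$ by backward induction. The two sums agree when $u$ is complete. Otherwise, let $t(d)=1$ if the next letter $d$ would be cheap and $t(d)=\tau$ if not. Then
$$Z_{\mathcal B}(u)\le\sum_d x^{t(d)}Z(ud)\le\sum_{d<K}xZ(ud)+\sum_{d\ge K}x^\tau Z(ud)=Z(u).$$
The middle inequality holds because at most $K$ letters are cheap and $Z(ud)$ is nonincreasing in $d$.

Summing over all lengths bounds $\sum_{\mathcal R\in\mathcal I^f}x^{\mathcal B(\mathcal R)}$ by a constant times $(\sum_c\Lambda(c)x^c)^p$, which is finite. Hence $C_{\mathcal B}(c)=O(x^{-c})$. ∎

**Solo inputs.** To bound counts from below, fix a set $V$ of $M$ pages and an anchor $a\in V$. Cores $2,\dots,p$ request $a^{n_0}$. Core 1 requests $a^{n_0+W}$ and then $K-1$ other distinct pages of $V$, each followed by $a^W$. After this ***warm-up***, core 1 is alone, and any lazy algorithm holds exactly these $K$ pages.

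A sequence over $V$ is ***admissible*** if any $w$ consecutive requests contain at most $g(w)-1$ pages other than $a$. Appending admissible sequences to the warm-up, separated by $a^W$, gives a consistent input.

Every sequence over $p$ cached pages that include $a$ is admissible and consists of hits. Thus
$$\underline h(\mathcal A)\ge\ln p\quad\text{for every lazy }\mathcal A.\tag{2}$$

## 4 Limits on the separation of lazy algorithms

Our first bound splits a word into its inexpensive and expensive letters and serves the two parts in turn.

**Theorem 4.1.** For every lazy $\mathcal A$, online $\mathcal B$ and locality function $f$, we have $\rho_f(\mathcal A,\mathcal B)\le2$.

*Proof.* Take a local word of length $n$ in which $F$ letters are at least $K$. Form $d'$ by replacing those letters with $0$. Form $d''$ by replacing all the other letters with $0$. Both words are local.

After the warm-up, read $d'0^Wd''$ on a stack whose top $K-1$ pages are cached. The resulting input is consistent and determines the original word.

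All requests of $d'$ are hits. In $d''$, a miss can occur only at a nonzero letter or immediately after one. The cost is therefore at most $2n+2(\tau-1)F+O(1)$, which is twice the price plus a constant. So $\underline h(\mathcal A)\ge h^*/2$, and Lemmas 3.1 and 3.2 apply. ∎

**From reuse times to stack depths.** For a sharper bound we must interleave the two parts without violating locality. We first summarize local words by their reuse times. We then generate new inputs from that summary.

For the rest of this section and in Section 5, let $\varepsilon=p^{-1/3}$, and assume that $p$ exceeds a sufficiently large absolute constant. A ***reuse law*** is a random pair $(S,X)\in\{0,1\}\times(0,\infty)$ that has a density with finite entropy and satisfies
$$\mathbb E\min(X,w)\le(1+\varepsilon)g(w)\quad\text{for all integers }w\ge1.\tag{3}$$
Informally, $X$ is the distance to the previous request for the same page, and $S=1$ marks a miss.

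**Lemma 4.1.** There is a reuse law with $\mathbb E[X;S=0]\le(1+\varepsilon)K$ such that, for $\lambda=\Pr[S=1]$ and $\kappa=1+(\tau-1)\lambda$,
$$\kappa h^*\le\eta(\lambda)+H(X\mid S)-1+\varepsilon.$$

Given any reuse law, put
$$\theta=1-3\varepsilon,\qquad\psi_s(x)=\theta\,\mathbb E[\min(X,x);S=s],\qquad\Delta=\lceil\psi_S(X)\rceil.$$
By (3),
$$\psi_0(w)+\psi_1(w)\le(1-2\varepsilon)g(w).\tag{4}$$
In particular, $1\le\Delta\le M-1$.

We use two stacks, numbered $0$ and $1$. The ***instruction*** $(s,d)$ touches the item at depth $d$ of stack $s$ and moves it to the top.

**Lemma 4.2.** Fix a reuse law and a set $T$ of instructions with $(0,1)\notin T$. As $n\to\infty$, there are at least
$$\exp\big((1-4\varepsilon)(H(X\mid S)-1-4\varepsilon)\,n-o(n)\big)$$
sequences of $n$ instructions with the following properties.

1. Each instruction is $(0,1)$ or a possible value of $(S,\Delta)$.
2. Any $w$ consecutive instructions touch at most $g(w)-1$ items.
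3. At most $(\Pr[(S,\Delta)\in T]+o(1))n$ instructions lie in $T$.

Both lemmas are proved in Appendix A. The next lemma runs these instructions against an arbitrary eviction policy by letting stack 0 hold cache *cells*.

**Lemma 4.3.** For the law of Lemma 4.1 and every lazy $\mathcal A$,
$$(\kappa+1/p)\,\underline h(\mathcal A)\ge(1-4\varepsilon)(H(X\mid S)-1-4\varepsilon).$$

*Proof.* After the warm-up, let stack 0 hold the $K$ occupied cells and let stack 1 hold the pages of $V\setminus\{a\}$. The set of occupied cells never changes, because either the cache is full or it contains all of $V$. Stack 0 is deep enough, since $\psi_0\le\theta(1+\varepsilon)K\le K$.

Apply Lemma 4.2 with $T$ the set of instructions for stack 1. An instruction for stack 0 requests the page currently in the touched cell, and so it hits. An instruction for stack 1 requests the touched page.

Consider a run of instructions. Each page it requests is either touched on stack 1 during the run, or lies at the start of the run in a cell that the run touches on stack 0. By property 2, the request sequence is admissible.

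Let $J$ be the set of positions at which an instruction for stack 1 happens to hit. The requests and $J$ determine the instructions, by simulating $\mathcal A$. To record $J$, append $a^W$ and then a codeword of length $|J|+\lceil n/p\rceil$ over $p$ cached pages that include $a$. There are enough codewords, since
$$\binom nj\le p^j(1+1/p)^n\le p^{\,j+n/p}.$$
Distinct instruction sequences now give distinct consistent inputs.

Each position in $J$ saves $\tau-1\ge1$ timesteps, which pays for its extra code letter. By property 3, each input costs at most $(\kappa+1/p+o(1))n$. ∎

**Theorem 4.2.** For every lazy $\mathcal A$, online $\mathcal B$ and locality function $f$,
$$\rho_f(\mathcal A,\mathcal B)\le1+\frac{\gamma_\tau}{\ln p}+O(p^{-1/3}),$$
where the hidden constant is absolute.

*Proof.* Theorem 4.1 covers bounded $p$. For large $p$, Lemmas 4.1 and 4.3 and inequality (1) give
$$h^*\le\gamma_\tau+(1+O(\varepsilon))\,\underline h(\mathcal A)+O(\varepsilon).$$
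Divide by $\underline h(\mathcal A)$, and apply (2) and Lemmas 3.1 and 3.2. ∎

## 5 The largest advantage of LRU with locality of reference

MRU is the lazy algorithm that evicts the most recently served page among those it may evict. Ties are broken by any fixed rule.

### 5.1 Preliminaries

Fix $\tau\ge2$ and $\lambda\in(0,1)$. Asymptotic notation in this section refers to $p\to\infty$ and may depend on $\tau$ and $\lambda$. With $\ell=(\ln p)^{1/4}$, take
$$f(w)=p+\lambda(w-1),\qquad k=\lceil p\ell\rceil,\qquad|U|=N=\lceil p^\tau e^{\ell^3}\rceil.\tag{5}$$
Then $M=N$ and $K=k$. Write $\kappa=1+(\tau-1)\lambda$, $\eta=\eta(\lambda)$, and
$$\Phi=(1-\lambda)\ln p+\lambda\ln N=\kappa\ln p+\lambda\ell^3+o(1).$$

The intuition is that a typical input keeps about $p$ pages in use and replaces one of them on a $\lambda$ fraction of its requests. Choosing when new pages enter contributes entropy $\eta$ per request. Under LRU, choosing when old pages leave contributes another $\eta$. Under MRU, the page that leaves is the one requested just before a new page enters, so the second contribution is lost.

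### 5.2 Counting the inputs of LRU and MRU

**Lemma 5.1.** $\ \underline h(\mathrm{LRU})\ge(\Phi+2\eta)/\kappa-o(1)$.

*Proof.* Let $I$ be a Bernoulli variable with mean $\lambda$. Let $X$ be exponential with mean $p/(1-\lambda)$ if $I=0$, and with mean $N/\lambda$ if $I=1$. Set $S\equiv0$. This is a reuse law, since
$$\mathbb E\min(X,w)\le p+\min(\lambda w,N)\le(1+\varepsilon)g(w).$$

The test $X>k$ identifies $I$ with error probability at most $e^{-(1-\lambda)\ell}+k/N=o(1)$. Fano's inequality gives $H(I\mid X)=o(1)$. An exponential variable with mean $m$ has entropy $1+\ln m$, so $H(X\mid I)=1+\Phi+\eta$. Therefore
$$H(X)=H(X\mid I)+H(I)-H(I\mid X)=1+\Phi+2\eta-o(1).$$

After the warm-up, put all $N$ pages on stack 0, with the cached pages on top in order of recency. LRU misses exactly on the instructions in $T=\{(0,d):d>k\}$. Since $\psi_0(x)\le x$,
$$\Pr[\Delta>k]\le\Pr[X>k]\le\lambda+e^{-(1-\lambda)\ell}=\lambda+o(1/\ln p).$$
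The sequences of Lemma 4.2 give distinct admissible continuations. Hence
$$\underline h(\mathrm{LRU})\ge\frac{(1-4\varepsilon)(\Phi+2\eta-o(1))}{\kappa+o(1/\ln p)}.$$
The lemma follows because $\Phi=O(\ln p)$. ∎

The bound for MRU must cover all inputs, including those in which several cores stay active.

**Lemma 5.2.** $\ \overline h(\mathrm{MRU})\le(\Phi+\eta)/\kappa+o(1)$.

*Proof.* Fix $\delta>0$. Put $x_0=e^{-(\Phi+\eta)/\kappa}$ and $x=x_0e^{-\delta}\le1/p$. Define
$$\alpha=Nx_0^\tau/\lambda,\qquad\beta=px_0/(1-\lambda),\qquad\mu=\ln(\alpha/\beta).$$
Substitution gives $\alpha^\lambda\beta^{1-\lambda}=1$ and $\mu=\ell^3/\kappa+O(1)$.

Cut the service order into blocks of
$$w=\lceil\mu p/(1-\lambda)\rceil=\Theta(p\ell^3)$$
requests. A full block is ***parallel*** if all of its requests are issued while at least two cores are unfinished. It is ***solo*** if all of them are issued while only one core is unfinished, and none fills a previously unused cell. The other blocks are ***exceptional***, and there are at most $k+2$ of them.

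Fix the sequence lengths and all requests before a block. Give each cheap request weight $x$ and each other request weight $x^\tau$, and multiply the weights within the block. We claim that, for large $p$, the possible parallel blocks have total weight at most $1$, and so do the possible solo blocks.

A request that is not cheap is ***fresh*** if its page has not appeared earlier in the block. A fresh request has at most $N$ choices. A request that is neither cheap nor fresh has at most $w$ choices, of total weight at most $wx^\tau\le(w/p)x$.

Suppose each cheap request has at most $m\le k$ choices. Define $y$ by $m+w/p=p(1+y)$, so that $|y|=O(\ell)$. Since $\binom wF\le\lambda^{-F}(1-\lambda)^{F-w}$, the blocks with $F$ fresh requests have total weight at most
$$\binom wF(Nx^\tau)^F\big(p(1+y)x\big)^{w-F}\le e^{-\delta w}\alpha^F\beta^{w-F}(1+y)^{w-F}\le e^{-\delta w+Q(F)},$$
where
$$Q(F)=\mu(F-\lambda w)+(w-F)y.$$

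**Case 1: parallel blocks.** Suppose some core issues $w'$ requests in the block. At least $w'-2$ timesteps lie strictly between its first and last requests. Another core is busy throughout them and issues a request in every $\tau$ consecutive timesteps. So $w\ge w'+\lfloor(w'-2)/\tau\rfloor$, which gives $w'\le1+\tau w/(\tau+1)$.

The block thus lies in a window of at most that size, and consistency gives $F\le p+\lambda\tau w/(\tau+1)$. Taking $m=k$,
$$Q(F)\le\mu\Big(p-\frac{\lambda w}{\tau+1}\Big)+O(w\ell)<0.$$

**Case 2: solo blocks.** Fix the set of cells in which the block's requests are served. There are at most $2^k=e^{o(w)}$ such sets. If the set has $m$ cells, each cheap request has at most $m$ choices.

After the first request of the block, MRU serves every miss in the cell of the preceding request. So $m-1$ of the cells are first used by hits on pages that have been there since the block began. These pages are distinct. They also differ from the $F$ fresh pages, whose first requests in the block are misses. Thus $m-1+F\le f(w)$, and $F\le\lambda w+p+1-m$.

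The function $Q$ has slope $\mu-y>0$. Using $(1-\lambda)w=\mu p+O(1)$, we get
$$\begin{aligned}Q(F)&\le\mu(p+1-m)+\big((1-\lambda)w+m-p-1\big)y\\&=\mu(1+w/p)+O(k\ell)=o(w).\end{aligned}$$

In both cases, summing over $F$ and over the sets of cells gives total weight at most $e^{-\delta w+o(w)}\le1$. This proves the claim.

Now fix such a large $p$ and let $c\to\infty$. Inputs of cost at most $c$ have polynomially many length vectors. They also have polynomially many sequences of block types, since parallel blocks precede solo blocks. For each such choice, the claim bounds the total weight by the constant $N^{w(k+2)}$. Every input of cost at most $c$ has weight at least $x^c$. Hence $C_{\mathrm{MRU}}(c)\le\operatorname{poly}(c)\,x^{-c}$, and $\overline h(\mathrm{MRU})\le(\Phi+\eta)/\kappa+\delta$. ∎

**Theorem 5.1.** Fix $\tau\ge2$ and $\lambda\in(0,1)$. For the instances (5), as $p\to\infty$,
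$$\rho_f(\mathrm{MRU},\mathrm{LRU})\ge1+\Big(\frac{\eta(\lambda)}{1+(\tau-1)\lambda}-o(1)\Big)\frac1{\ln p}.$$
Consequently, for fixed $\tau$, the supremum of $\rho_f(\mathcal A,\mathcal B)$ over cache sizes, universes, increasing concave $f$ (not necessarily surjective), and lazy $\mathcal A,\mathcal B$ is
$$1+\frac{\gamma_\tau+o(1)}{\ln p}.$$

*Proof.* Lemmas 3.1, 5.1 and 5.2 bound the ratio from below by $(\Phi+2\eta-o(1))/(\Phi+\eta+o(1))$. Since $\Phi=(\kappa+o(1))\ln p$, the first statement follows. For the second, take $\lambda=e^{-\tau\gamma_\tau}$ and use (1) and Theorem 4.2. ∎

The function in (5) is surjective when $1/\lambda$ is an integer. Over surjective functions, the supremum is therefore still $1+\Theta(1/\log p)$ for every fixed $\tau$. For $\tau=2$, the choice $\lambda=1/3$ gives the constant $0.477\ldots$, while $\gamma_2=\ln\frac{1+\sqrt5}2=0.481\ldots$.

## 6 Disadvantage of LRU under bijective analysis

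We now show that algorithms which are close under cyclic analysis can be far apart on inputs of equal length. Locality is measured in requests, whereas LRU measures age in timesteps. One fast core can exploit this difference to keep all the other cores stalled.

**Theorem 6.1.** Let $p\ge2$ and $\tau\ge p^2$, let $k\ge\max\{8,p\}$ be even, and let $|U|>k$. There are an increasing, concave, surjective $f$ and a lazy online algorithm WS with the following properties, where $n$ is the total number of requests.

1. WS costs at most $5n+O(1)$ on every consistent input.
2. LRU costs at least $pn/2-O(1)$ on infinitely many consistent inputs.

The additive terms do not depend on $n$. Hence, if a bijection $\pi$ of $\mathcal I^f$ preserves $n$ and satisfies $\mathrm{LRU}(\mathcal R)\le\rho\,\mathrm{WS}(\pi(\mathcal R))+O(1)$, then $\rho\ge p/10$.

*Proof.* Put $m=k-2$ and $L=m(\tau+p)/2-\tau$. Then $L\ge k\tau/4\ge k$. Let $f$ be piecewise linear through $(1,p)$, $(k-p+1,k)$ and $(L+1,k+1)$, continued with its last slope. This function is increasing, concave and surjective. In a consistent input, a window of size $L$ has at most $k$ pages.

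**The algorithm.** WS follows Denning's working-set principle [8]. When it needs room, it evicts a page that is absent from the last $L$ issued requests of every core.

On a consistent input such a page exists. Those requests form a window with at most $k$ pages. The window includes the missing page, all pages being fetched and all pages currently hit. The full cache and the missing page together account for $k+1$ pages.

Within $L$ consecutive requests of one core, each of at most $k$ pages therefore misses at most once. The total time is at most $n+\tau k(n/L+p)\le5n+O(1)$.

**The input.** Use the pages $a,s_1,\dots,s_m,z_1,z_2$. For $j\ge1$, let
$$\mathcal R_1=aa\,(z_1a^Lz_2a^L)^j,\qquad\mathcal R_i=a\,(s_1a^ps_2a^p\cdots s_ma^p)^j\quad(2\le i\le p).$$
A window of size $1$ has at most $p$ pages. A window of size $w\ge2$ has at most $1+p\lceil w/(p+1)\rceil\le p+w-1$ pages. A window of size at most $L+1$ omits $z_1$ or $z_2$, so it has at most $k$ pages. There are only $k+1$ pages in total. The input is thus consistent with $f$.

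**The execution of LRU.** We show by induction on time that, after the initial fetch of $a$, all requests to $a$ hit and all other requests miss.

While this holds, time from step $\tau$ onward divides into rounds of $\tau+p$ steps. Cores $2,\dots,p$ request an $s$-page in the first step of each round and request $a$ in its last step. Core 1 requests a $z$-page in the second step of every $(m/2)$th round. All these fetches end before the last step of the round. The $k$ pages other than $a$ are thus requested in a fixed cyclic order.

At an eviction, at most one cached or reserved page has been used more recently than $a$, so LRU keeps $a$. Its other $k-1$ cells hold the latest $k-1$ pages of the cyclic order. The next page of that order is absent, which completes the induction.

Each repetition costs $pm(\tau+p)$ and contains $2(L+1)+(p^2-1)m\le2m(\tau+p)$ requests. This proves property 2. The last statement follows by letting $j\to\infty$. ∎

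Both algorithms are lazy, so Theorems 4.1 and 4.2 apply to them in both directions.

## 7 Related measures and techniques

The closest work is that of Kamali and Xu [12], from which we take the measure, the cost and the multicore locality model. The single-core Max-Model is due to Albers, Favrholdt and Giel [1], who show that LRU has the optimal worst-case fault rate among deterministic online algorithms. Angelopoulos and Schweitzer [5] prove its bijective optimality. Theorem 6.1 shows that neither guarantee extends to multicore total time within a constant factor. Its proof compares worst-case costs at a given length, as the Max/Max ratio does [6].

The exchange in Lemma 3.2 is in the spirit of earlier optimality proofs for LRU [5, 10, 17]. The relation between reuse times and average working-set size behind (3) is due to Denning and Schwartz [9]. Lemma 4.2 starts from the classical model of independent LRU stack distances.

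Lemma 4.1 uses Radhakrishnan's random-order entropy proof of Bregman's theorem [15]. Weighted forms of that argument appear in [2, 7]. The constant $\gamma_\tau$ is Shannon's capacity of a noiseless channel with symbol durations $1$ and $\tau$ [16].

## 8 Conclusions

Locality of reference lets cyclic analysis separate lazy algorithms, but never by more than a factor of two. For a fixed fetch delay and many cores, the largest separation over concave locality functions is $1+(\gamma_\tau+o(1))/\ln p$. For long fetch delays, the measure conceals a factor $\Omega(p)$ by which LRU can lose on inputs of equal length.

We have not determined the largest ratio for small $p$, or the exact constant for surjective locality functions. The largest cyclic advantage of LRU over FIFO also remains open.

## A Proofs for lemmas in Section 4

### A.1 Proof of Lemma 4.1

We let $c\to\infty$ with all other parameters fixed. A local word of price $c$ has length $n\in[c/\tau,c]$. It describes a sequence $\sigma$ on $M$ pages in which any $w$ consecutive requests contain at most $g(w)$ pages.

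Read positions modulo $n$. Let $r_t\in\{1,\dots,n\}$ be the least value with $\sigma_{t-r_t}=\sigma_t$. The map $t\mapsto t-r_t$ is a permutation with one cycle for each requested page, so $\sum_tr_t\le Mn$. Set $s_t=1$ if letter $t$ is at least $K$ or if $t$ is the first request to its page. Otherwise set $s_t=0$.

**Constraints on reuse times.** For $w\le n$, position $t$ is the first occurrence of its page in exactly $\min(r_t,w)$ cyclic runs of length $w$. If $w<W$, fewer than $W$ of the $n$ runs wrap around, and each of those has at most $M$ pages. So for $n\ge WM$,
$$\frac1n\sum_t\min(r_t,w)\le g(w)+1.\tag{6}$$
For $w\ge W$, the same bound follows from $\sum_tr_t\le Mn$.

The depth of a page cannot decrease between its requests. If $s_t=0$, the page $\sigma_t$ is therefore the anchor or among the top $K-1$ pages after each of the steps $t-r_t,\dots,t-1$. Only $K$ pages have this property after any one step. Hence
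$$\sum_{t:\,s_t=0}r_t\le Kn.\tag{7}$$

**Choosing the law.** The multiset $\{(s_t,r_t)\}$ is described by two integer partitions of total size at most $Mc$. So there are $e^{o(c)}$ possible multisets. The ordered list $(s_t,r_t)_{t\le n}$ determines $\sigma$ up to the names of its pages. Some multiset is therefore shared by a family $\mathcal P$ of lists with
$$\ln|\mathcal P|\ge h^*c-o(c).$$

Let $(S,R)$ be a uniformly random element of this multiset. Put $b=\lceil\sqrt p\,\rceil$, and let $X$ be uniform on the interval $((j-1)b,jb]$ that contains $R$. We have $X\le R+b$ and $b+1\le\varepsilon p$. So (6) gives (3), and (7) gives $\mathbb E[X;S=0]\le(1+\varepsilon)K$.

There are at most $M$ first requests, so $c\ge\kappa n-M\tau$. It follows that
$$\ln|\mathcal P|\ge(\kappa h^*-o(1))n.\tag{8}$$

Let $q(s,x)$ be the density of $(S,X)$. It is constant on each interval $((j-1)b,jb]$. Its values at the positive integers sum to $1$, and $q(0,r)+q(1,r)\le1/b$. Every list in $\mathcal P$ satisfies
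$$-\sum_t\ln q(s_t,r_t)=nH(S,X).$$

**Counting the lists.** Choose a list uniformly from $\mathcal P$. Independently, choose uniform $u_1,\dots,u_n\in[0,1]$, and reveal the entries in decreasing order of $u_t$.

When position $t$ is reached, call $(s,r)$ *available* if $1\le r\le n$ and no previously revealed position maps to $t-r$. Let $Z_t$ be the sum of $q$ over the available pairs. The true entry is available. The chain rule and Gibbs' inequality for the distribution $q/Z_t$ give
$$\ln|\mathcal P|\le\sum_t\mathbb E\ln\frac{Z_t}{q(s_t,r_t)}=nH(S,X)+\sum_t\mathbb E\ln Z_t.$$

Condition on the list and on $u_t$. The target $t-r_t$ contributes at most $1/b$ to $Z_t$. Any other target is available exactly when its preimage is revealed after $t$, which has probability $u_t$. By Jensen's inequality,
$$\mathbb E\ln Z_t\le\int_0^1\ln(u+1/b)\,du=-1+O\Big(\frac{\ln b}b\Big)\le-1+\frac\varepsilon2.$$
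Combine this with (8) and $H(S,X)=\eta(\lambda)+H(X\mid S)$. Any sufficiently large $c$ gives the required law. ∎

### A.2 Proof of Lemma 4.2

We sample instructions independently and suppress those that might violate locality.

For every integer $t\le n$, including negative $t$, draw an independent copy $(S_t,X_t,\Delta_t)$ of $(S,X,\Delta)$. Independently, declare each step *active* with probability $\theta$.

For an interval $I$ of steps, let $D_s(I)$ be the span of the word formed by the depths $\Delta_t$ of the active steps in $I$ with $S_t=s$. Put $D(I)=D_0(I)+D_1(I)$. This quantity is monotone under inclusion of intervals.

Step $t$ is *blocked* if $D([t-w,t-1])>g(w)-3$ for some $w\ge1$. For $1\le t\le n$, output $(S_t,\Delta_t)$ if step $t$ is active and unblocked. Otherwise output the default $(0,1)$. Property 1 is immediate.

**Locality.** Consider $w$ consecutive outputs. Defaults leave the stacks unchanged, and they touch at most one item that the other outputs of the run do not touch. If all the outputs are defaults, they touch $1\le g(w)-1$ item.

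Otherwise, let $t$ be the last active unblocked step of the run. Suppressing letters cannot increase a span, so the earlier non-default outputs of the run touch at most $g(w)-3$ items. Step $t$ and the defaults add at most two more. This proves property 2.

**Blocking is rare.** Write $G_s(x)=\psi_s'(x)=\theta\Pr[S=s,X>x]$. Number the steps of an interval $1,\dots,w$, and let $D_s(t)$ be the span after $t$ of them. Let $I_t$ indicate that step $t$ is active with $S_t=s$ and $X_t>t$. These indicators are independent, and
$$\mathbb EI_t=G_s(t)\le\psi_s(t)-\psi_s(t-1).$$

Let $t_0$ be the last step with $D_s(t_0-1)<\psi_s(t_0)$, or $0$ if there is none. Then $D_s(t_0)\le\psi_s(t_0)+1$. An increase at a later step $t$ requires $\psi_s(X_t)>D_s(t-1)\ge\psi_s(t)$, and hence $I_t=1$. Therefore
$$D_s(w)\le\psi_s(w)+1+\max_{0\le j\le w}\sum_{j<t\le w}(I_t-\mathbb EI_t).\tag{9}$$

Let $m=g(w)$. By (4), $\sum_t\mathbb EI_t\le m$. For $0\le z\le1$, we have $\mathbb Ee^{z(I_t-\mathbb EI_t)}\le e^{z^2\mathbb EI_t}$. Apply Doob's maximal inequality, summing from $t=w$ downward, with $z=\varepsilon/4$. The maximum in (9) exceeds $\varepsilon m/2$ with probability at most $e^{-\varepsilon^2m/16}$. If this happens for neither stack, then (4) gives
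$$D\le(1-2\varepsilon)m+2+\varepsilon m\le m-3.$$

For each value $m<M$ of $g$, monotonicity lets us check only the largest $w$ with $g(w)=m$. The value $M$ never causes blocking: a span is at most the largest depth used, so $D\le(1-2\varepsilon)M+2\le M-3$. Since $\varepsilon^2p=p^{1/3}$, for large $p$ we obtain
$$\Pr[t\text{ is blocked}]\le\sum_{m\ge p}2e^{-\varepsilon^2m/16}\le\varepsilon.$$

**Entropy.** Both the earlier outputs and the event that $t$ is blocked are determined by the samples before $t$. Conditioning on those samples and on whether $t$ is active shows that the output sequence has entropy at least
$$n(1-\varepsilon)\theta H(S,\Delta)\ge n(1-4\varepsilon)H(S,\Delta).$$

Let $Y=\psi_S(X)$. Given $(S,\Delta)$, the variable $Y$ lies in an interval of length one, so $H(S,\Delta)\ge H(S,Y)$. Given $S=s$, the variable $G_s(X)$ is uniform on $[0,\theta\Pr[S=s]]$. A change of variables now gives
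$$H(S,Y)=H(S,X)+\mathbb E\ln G_S(X)=H(X\mid S)-1+\ln\theta\ge H(X\mid S)-1-4\varepsilon.$$

**Counting.** Defaults do not lie in $T$. By the law of large numbers, property 3 therefore holds with probability $1-o(1)$. There are at most $(2M)^n$ possible output sequences. If $\Gamma$ of them have property 3, the output entropy is at most
$$\ln2+\ln\Gamma+o(1)\cdot n\ln(2M).$$
Comparing this with the lower bound on the entropy gives the stated bound on $\Gamma$. ∎
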